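# THE WORST-CASE ERROR OF SEMIDEFINITE TCHEBYCHEFF BOUNDS

Claude

*Autonomous unpublished manuscript*

We consider the largest probability of a closed set $S\subset\mathbb R^n$ that is compatible with given moments of all orders up to $2d$. We ask how well it can be bounded by one semidefinite program, of arbitrary size, in which the moments enter linearly. Unless $n=1$, $d=1$ or $(n,d)=(2,2)$, and for every closed $S\ne\emptyset,\mathbb R^n$, every valid program of this kind returns values arbitrarily close to 1, or larger, on data whose tight bound is arbitrarily close to 0. For compact $S$ defined by one nonsingular polynomial inequality, we also determine the infimum of the worst-case error over all such programs on location–scale families with bounded location and scale, generated by a compact set of interior data. It does not depend on $S$, and it vanishes for all such families if and only if $n\le2$ or $d=1$.

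*AMS subject classifications.* 60E15, 90C22, 44A60, 14P10.

*Key words and phrases.* Tchebycheff bounds, moment problem, semidefinite programming, spectrahedral shadows, sums of squares.

## 1. Introduction

Let $S\subset\mathbb R^n$ be closed, and suppose that all we know about a probability measure $\mu$ is the vector $\gamma$ of its moments up to order $2d$. The tight upper bound on $\mu(S)$ is
$$U_S(\gamma):=\sup\Big\{\mu(S)\ \Big|\ \int x^\alpha\,d\mu=\gamma_\alpha,\ |\alpha|\le2d\Big\}.$$
We study how closely the function $U_S$ can be approximated by the value of a single semidefinite program.

The duality theory of this problem goes back to Isii [13]. Exact semidefinite formulations on the line, and for two moments and various quadratically defined sets, were given by Bertsimas and Popescu [1], Lasserre [15] and Vandenberghe, Boyd and Comanor [20]. For semialgebraic $S$ and any number of moments, Lasserre [15] introduced sequences of relaxations $\mathbb Q_r$ in which $\gamma$ is the right-hand side of linear constraints. Convergence is considered there for each fixed $\gamma$. This leaves open whether some relaxation, from these sequences or from any other, achieves a prescribed accuracy for all data, as happens on the line. Such a relaxation is what one needs when $\gamma$ is itself a variable of a larger convex program.

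Scheiderer [19] later proved that the cone of nonnegative polynomials has no exact semidefinite representation outside the cases $n=1$, $d=1$, $(n,d)=(2,2)$ of Hilbert [12]. Failure of exact representation does not ordinarily prevent approximation. Every compact convex set is a limit of polytopes, and moment relaxations for minimization on compact sets converge at polynomial rates, for which optimal bounds are announced in [2]. The lower bounds on the size of approximate semidefinite formulations in [16], [14] and [9] grow with the dimension, but they are finite in each dimension.

We show that for Tchebycheff bounds no size suffices, at any nontrivial accuracy. Outside Hilbert's cases, and for every closed $S\neq\emptyset,\mathbb R^n$, no valid semidefinite bound has a smaller worst-case error than the trivial bound $\mu(S)\le1$ (Theorem 3.1). The list of exceptions cannot be shortened. All the numerical examples in [15] belong to it.

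The unfavorable data in this theorem depend on the program, and lie near the boundary of the moment space. We therefore also fix the shape of the distribution and let only its location and scale vary. Here, for compact $S$ defined by one nonsingular inequality, the power of semidefinite programming can be described exactly. At small scales near a generic boundary point, no program improves on a certain explicit bound $W_H$ for the tangent half-space $H$ (Theorem 4.2). Programs built from fractional powers of the defining polynomial come arbitrarily close to $W_H$. This gives a formula for the optimal worst-case error (Theorem 4.3). The bound $W_H$ is tight in the plane for moments of every order. For $n\ge3$ and $d\ge2$, its error can be arbitrarily close to 1 (Theorem 4.4).

We start from Scheiderer's method [19], which converts a semidefinite representation into sums of squares of semialgebraic functions and expands these at a generic point; see also [11] and [8]. Fractional powers appear in a related role in Bodirsky, Kummer and Thom [4]. The new steps are an argument that turns a missing certificate into an error of size one, the analysis along the boundary of $S$, and the matching construction. The proofs of the theorems are collected in Section 5.

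## 2. Notation and definitions

Fix $n,d\ge1$, and let $\mathcal A$ be the space of polynomials on $\mathbb R^n$ of degree at most $2d$. Data are vectors $\gamma=(\gamma_\alpha)_{|\alpha|\le2d}$ with $\gamma_0=1$, and $\langle p,\gamma\rangle:=\sum p_\alpha\gamma_\alpha$. We write $\gamma(\mu)$ for the moment vector of $\mu$, and $v(x)$ for that of the Dirac measure $\delta_x$. The vector of monomials of degree at most $d$ is $v_d(x)$, and $M_d(\gamma)=(\gamma_{\alpha+\beta})_{|\alpha|,|\beta|\le d}$ is the moment matrix. We call $(n,d)$ a *Hilbert pair* if $n=1$, $d=1$ or $(n,d)=(2,2)$.

For a nonempty open semialgebraic set $\Theta\subset\mathbb R^n$, let $\mathcal D(\Theta)$ be the interior of $\operatorname{conv}v(\Theta)$ in the hyperplane $\gamma_0=1$. Thus $\mathcal D:=\mathcal D(\mathbb R^n)$ is the interior of the moment space. On $\mathcal D$ the function $U_S$ is concave, hence continuous, and by [13],
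$$U_S(\gamma)=\min\{\langle p,\gamma\rangle\mid p\in\mathcal A,\ p\ge\mathbb 1_S\}.\tag{2.1}$$
Each $\gamma\in\mathcal D$ is interior to $\operatorname{conv}v(Y)$ for some finite set $Y$. Hence there is a constant $C$ such that, for all $\gamma'$ near $\gamma$,
$$\|p\|\le C\langle p,\gamma'\rangle\qquad\text{whenever }p\in\mathcal A\text{ and }p\ge0\text{ on }Y.\tag{2.2}$$

*Semidefinite bounds.* A *semidefinite bound* is a function
$$V(\gamma)=\sup\{\lambda\mid A(\gamma,\lambda,\xi)\succeq0\ \text{for some }\xi\in\mathbb R^N\},$$
where $A$ is an affine map into the symmetric matrices. The size of $A$, the number $N$ and the real coefficients of $A$ are arbitrary, and may depend on $S$, $n$ and $d$. We say that $V$ is *valid for $S$ on $\Theta$* if $V(\gamma(\mu))\ge\mu(S)$ for every finitely supported probability measure $\mu$ on $\Theta$ with $\gamma(\mu)\in\mathcal D(\Theta)$. Validity on $\mathbb R^n$ means that $V\ge U_S$ on $\mathcal D$ ([15], Proposition 3.1).

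The programs (3.2) of [15] are semidefinite bounds valid on $\mathbb R^n$, and the programs (3.13) are valid on a ball. Procedures that first transform $\gamma$ nonlinearly are not covered by the definition.

A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality. Closures and dual cones of shadows are shadows [10].

*Sums of squares of functions.* For a finite-dimensional space $\mathcal E$ of real functions on a set, let $\Sigma\mathcal E^2$ be the cone of sums of squares of its elements. If $f=(f_1,\dots,f_N)^\top$ is a basis, these sums are the functions $f^\top Gf$ with *Gram matrix* $G\succeq0$. There are $N$ points at which the evaluation matrix of $f$ is invertible. So a pointwise bounded sequence in $\Sigma\mathcal E^2$ has bounded Gram matrices, and $\Sigma\mathcal E^2$ is closed.

For a space $\mathcal E$ of functions on $\mathbb R^n$, put
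$$V_{\mathcal E}(\gamma):=\inf\{\langle p,\gamma\rangle\mid p\in\mathcal A,\ p-\mathbb 1_S\in\Sigma\mathcal E^2\}.\tag{2.3}$$
The feasible set is a shadow, so the hypograph of $V_{\mathcal E}$ is an affine section of the dual cone of a shadow. Therefore $V_{\mathcal E}$ is a semidefinite bound, valid on $\mathbb R^n$.

## 3. Bounds on $\mu(S)$ for arbitrary data

**THEOREM 3.1.** *Let $(n,d)$ not be a Hilbert pair. Let $S\subset\mathbb R^n$ be closed, and let $\Theta$ be an open semialgebraic set that meets $\partial S$. Let $V$ be a semidefinite bound valid for $S$ on $\Theta$, and let $0<\eta<1$.*

(a) *There is $\gamma\in\mathcal D(\Theta)$ with*
$$U_S(\gamma)<\eta\qquad\text{and}\qquad V(\gamma)>1-\eta.\tag{3.1}$$

(b) *Suppose in addition that $(n-1,d)$ is not a Hilbert pair, that $S$ is compact and that $\Theta\supset\operatorname{conv}S$. Then $\gamma$ can be chosen with*
$$c\eta I\preceq M_d(\gamma)\preceq c^{-1}I,$$
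*where $c>0$ depends on $n,d,S,\Theta$, but not on $V$ or $\eta$.*

By continuity, (3.1) holds on an open set of data. Part (b) shows that, under its hypotheses, requiring a well-conditioned moment matrix does not remove the failure.

**COROLLARY 3.2.** *Let $(n,d)$ not be a Hilbert pair, and let $S\ne\emptyset,\mathbb R^n$ be closed.*

(a) *Every semidefinite bound $V$, valid or not, satisfies $\sup_{\mathcal D}|V-U_S|\ge1/2$.*

(b) *Let $S$ have nonempty interior, and put $L_S(\gamma):=\inf\{\mu(S)\mid\gamma(\mu)=\gamma\}$. Suppose that $1-V_-$ is a semidefinite bound and that $V_-\le L_S$ on $\mathcal D$. Then for every $0<\eta<1$ there is $\gamma\in\mathcal D$ with $V_-(\gamma)<\eta$ and $L_S(\gamma)>1-\eta$.*

PROOF. (a) If the supremum is $\varepsilon<\infty$, then $V+\varepsilon$ is valid. So (3.1) gives $1-\eta<\eta+2\varepsilon$ for all $0<\eta<1$.

(b) The bound $1-V_-$ is valid for $S^c$. By Lemma 5.1 below, on $\mathcal D$ it is an infimum of functions $\langle q,\cdot\rangle$ with $q\ge\mathbb 1_{S^c}$. Hence it is also valid for the closure of $S^c$. Apply Theorem 3.1 to that closure. $\square$

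**REMARK 3.3.** The hypothesis on $(n,d)$ is necessary. For a Hilbert pair, every nonnegative $p\in\mathcal A$ is a sum of squares, so (2.1) is an exact semidefinite program for every finite $S$. We do not classify the sets $S$ that admit uniform approximation on all of $\mathcal D$ in Hilbert's cases.

## 4. Location–scale families

Call $S$ *regular* if it is nonempty and compact and $S=\{g\ge0\}$, where $g$ is a polynomial whose gradient does not vanish on $\{g=0\}=\partial S$. Ellipsoids are regular. For $b\in\partial S$, the tangent half-space is $H(b):=\{z\mid\nabla g(b)\cdot z\ge0\}$. If a random vector $X$ has moments $\gamma$, we write $\gamma[b,\sigma]$ for the moments of $b+\sigma X$.

*4.1. A bound for half-spaces.* Let $H$ be a closed half-space. Choose affine coordinates $(y,t)\in\mathbb R^{n-1}\times\mathbb R$ with $H=\{t\ge0\}$. The *leading block* of a Gram matrix in the basis $v_d(y)$ is the block indexed by $|\alpha|=|\beta|=d$.

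Let $\Sigma^+$ be the set of $P\in\mathcal A$ for which there are matrices $G(t)\succeq0$, $t\ge0$, such that
$$P(y,t)=v_d(y)^\top G(t)\,v_d(y),\qquad\text{the leading block of }G(t)\text{ does not depend on }t.$$
Define $\Sigma^-$ in the same way with $t\le0$. Both are convex cones, and they do not depend on the choice of coordinates. They are closed: given a convergent sequence, first extract a subsequence along which the leading blocks converge, and then take a limit point of the Gram matrices for each $t$. Put
$$W_H(\gamma):=\inf\{\langle P,\gamma\rangle\mid P-1\in\Sigma^+,\ P\in\Sigma^-\}.\tag{4.1}$$
Then $U_H\le W_H\le1$ on $\mathcal D$, and $W_H$ is concave and continuous there. Both $U_H$ and $W_H$ are unchanged when the same affine isomorphism is applied to $H$ and to the data.

The bound (4.1) is the limit of an explicit sequence of programs.

**PROPOSITION 4.1.** *Let $S=H$, and let $\mathcal E_r$ be spanned by the functions $y^\alpha|t|^{j/r}\mathbb 1_H$ and $y^\alpha|t|^{j/r}\mathbb 1_{H^c}$, where $j\ge0$ is an integer and $|\alpha|+j/r\le d$. Then $V_{\mathcal E_{r!}}\downarrow W_H$ on $\mathcal D$ as $r\to\infty$.*

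*4.2. The optimal error.* At small scales, no semidefinite bound improves on $W_H$.

**THEOREM 4.2.** *Let $S$ be regular.*

(a) *If $b_j\to b$ in $\partial S$, $\gamma_j\to\gamma$ in $\mathcal D$ and $\sigma_j\downarrow0$, then $U_S(\gamma_j[b_j,\sigma_j])\to U_{H(b)}(\gamma)$.*

(b) *Let $V$ be a semidefinite bound valid for $S$ on some $\Theta\supset S$. There is a dense open subset of $\partial S$ such that, for all $b$ in it and all $\gamma\in\mathcal D$,*
$$\liminf_{\sigma\downarrow0}V(\gamma[b,\sigma])\ge W_{H(b)}(\gamma).$$

This is the only obstruction on bounded location–scale families.

**THEOREM 4.3.** *Let $S$ be regular, let $B$ be a closed ball with $S$ in its interior, and let $K\subset\mathcal D$ be nonempty and compact. Put*
$$\mathcal F:=\{\gamma[b,\sigma]\mid\gamma\in K,\ b\in B,\ 0<\sigma\le1\}.$$
*Then*
$$\inf_V\ \sup_{\mathcal F}\,(V-U_S)=\sup_H\ \sup_K\,(W_H-U_H),\tag{4.2}$$
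*where $V$ ranges over all semidefinite bounds valid for $S$ on $\mathbb R^n$, and $H$ over all closed half-spaces.*

**THEOREM 4.4.** *Let $H$ be a closed half-space.*

(a) *If $n\le2$ or $d=1$, then $W_H=U_H$ on $\mathcal D$.*

(b) *If $n\ge3$ and $d\ge2$, then for every $0<\eta<1$ there is $\gamma\in\mathcal D$ with $U_H(\gamma)<\eta$ and $W_H(\gamma)>1-\eta$.*

Thus (4.2) vanishes for all $K$ if and only if $n\le2$ or $d=1$. In the plane with $d\ge3$, uniform approximation is possible on every family $\mathcal F$ and impossible on $\mathcal D$.

For $n\ge3$ and $d\ge2$, one distribution defeats all programs. Take $H$ with $0\in\partial H$, and let $X$ have the moments $\gamma$ of Theorem 4.4(b). Let $S$ be any regular set and $V$ any valid semidefinite bound. Let $b$ be as in Theorem 4.2(b), and let $O$ be a rotation taking $H$ to $H(b)$. Then, for all small $\sigma$, the moments of $b+\sigma OX$ satisfy (3.1).

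## 5. Proofs

We use standard facts about semialgebraic sets and functions from [3]. Lemma 5.1 and Lemma 5.2(a) are versions of arguments in [19], [11] and [8].

**LEMMA 5.1.** *Let $V$ be a semidefinite bound valid for a Borel set $S$ on $\Theta$. Let $\mathcal Q$ be the set of $q\in\mathcal A$ with $\langle q,\gamma\rangle\ge V(\gamma)$ for all data $\gamma$. Then $V(\gamma)=\inf_{q\in\mathcal Q}\langle q,\gamma\rangle$ on $\mathcal D(\Theta)$, and every $q\in\mathcal Q$ satisfies $q\ge\mathbb 1_S$ on $\Theta$.*

*There is a finite-dimensional space $\mathcal E$ of semialgebraic functions on $\Theta$ such that $q\in\Sigma\mathcal E^2$ on $\Theta$ for all $q\in\mathcal Q$. If $S$ is semialgebraic, there is also such a space with $q-\mathbb 1_S\in\Sigma\mathcal E^2$ on $\Theta$ for all $q\in\mathcal Q$.*

PROOF. The function $V$ is concave, and nonnegative on the open set $\mathcal D(\Theta)$. At a point of this set, either $V=+\infty$ and $\mathcal Q$ is empty, or $V$ has a supporting affine majorant. This gives the formula for $V$.

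The closure $C$ of the hypograph of $V$ is a shadow. Mixing $\delta_x$ with a small multiple of a measure with interior moments shows that $C$ contains $(v(x),\mathbb 1_S(x))$ and $(v(x),0)$ for all $x\in\Theta$. For $q\in\mathcal Q$, the affine function $\ell_q(\gamma,\lambda):=\langle q,\gamma\rangle-\lambda$ is nonnegative on $C$. In particular, $q\ge\mathbb 1_S$ on $\Theta$.

Write $C=\{\pi(\xi)\mid A(\xi)\succeq0\}$. Restrict $\xi$ to the affine hull of the feasible set, and restrict the matrices to their range at a relative interior point. We may then assume strict feasibility. Semidefinite duality gives $c_q\ge0$ and $Q_q\succeq0$ with
$$\ell_q(\pi(\xi))=c_q+\operatorname{tr}(Q_qA(\xi))\qquad\text{for all }\xi.$$
Choose a semialgebraic map $x\mapsto\xi(x)$ with $A(\xi(x))\succeq0$ and $\pi(\xi(x))=(v(x),0)$. Then
$$q(x)=c_q+\big\|Q_q^{1/2}A(\xi(x))^{1/2}\big\|_F^2.$$
Let $\mathcal E$ be spanned by 1 and the entries of $A(\xi(x))^{1/2}$. For semialgebraic $S$, do the same with $(v(x),\mathbb 1_S(x))$. $\square$

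**LEMMA 5.2.** *Let $\mathcal E$ be a finite-dimensional space of semialgebraic functions on $\Theta$. Below, $f_j\in\Sigma\mathcal E^2$ and $\sigma_j\downarrow0$ are arbitrary sequences.*

(a) *All $a$ in a dense open subset of $\Theta$ have the following property. If $f_j(a+\sigma_jz)\to R(z)$ for all $z$, then $R$ is a sum of squares of polynomials.*

(b) *Let $S\subset\Theta$ be regular. All $b$ in a dense open subset of $\partial S$ have the following property. If $R\in\mathcal A$ and $f_j(b+\sigma_jz)\to R(z)$ whenever $\nabla g(b)\cdot z>0$, then $R$ belongs to the cone $\Sigma^+$ of $H(b)$. The same holds with $\nabla g(b)\cdot z<0$ and $\Sigma^-$.*

PROOF. We begin with (b), and treat the positive side; the other is symmetric. Near a point of $\partial S$, after renumbering, $u=(x_1,\dots,x_{n-1})$ and $w=g(x)$ are semialgebraic coordinates.

We first recall Puiseux's theorem with parameters (cf. [17]). A function $f\in\mathcal E$ is a root of a squarefree polynomial $\Phi(u,w,\cdot)$, and is continuous off the zero set of a nonzero polynomial. Multiply the latter polynomial by the leading coefficient and the discriminant of $\Phi$. Write the product as $w^lD(u,w)$ with $D(u,0)\not\equiv0$.

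Suppose that $D(u_0,0)\ne0$. Near $(u_0,0)$, the complex roots of $\Phi$ form an unramified covering of a polydisc times a punctured disc, and they are $O(|w|^{-l})$. They become single-valued after a substitution $w=\tau^k$. By Riemann's extension theorem and the continuity of $f$, there is a convergent expansion
$$f=\sum_\alpha\sum_{i\ge-kl}c_{\alpha i}\,(u-u_0)^\alpha w^{i/k}\tag{5.1}$$
for $u$ near $u_0$ and small $w>0$. Applying this to a basis, we obtain a dense open set of points $b$ at which every $f\in\mathcal E$ has such an expansion, with a common $k$.

Fix such a point $b$, and give the general term of (5.1) the weight $|\alpha|+i/k$. In the space of one-sided germs at $b$ of elements of $\mathcal E$, choose a basis $e_1,\dots,e_N$ adapted to the filtration by lowest weight. Its lowest-weight parts $\hat e_i$, of weights $\omega_i$, are then linearly independent. With $y=(z_1,\dots,z_{n-1})$ and $t=\nabla g(b)\cdot z>0$,
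$$E_j(z):=\big(\sigma_j^{-\omega_i}e_i(b+\sigma_jz)\big)_{i\le N}\longrightarrow\hat e(y,t).$$
There are $G_j\succeq0$ such that, for each such $z$, we have $f_j(b+\sigma_jz)=E_j(z)^\top G_jE_j(z)$ for all large $j$. Evaluating at $N$ points where the evaluation matrix of $\hat e$ is invertible shows that the $G_j$ are bounded. Hence $R=\hat e^\top G\hat e$ on $\{t>0\}$ for some $G\succeq0$.

So $R$ is a sum of squares of polynomials in $y$ whose coefficients are Laurent polynomials in $t^{1/k}$. These polynomials have degree at most $d$ in $y$. The squares of their parts of degree $d$ add up to the part of $R$ of degree $2d$ in $y$, which does not depend on $t$. The coefficients of these parts are therefore bounded on $(0,\infty)$. Being Laurent polynomials in $t^{1/k}$, they are constant. This gives Gram matrices $G(t)$, $t>0$, with a constant leading block. For $G(0)$, take a limit point as $t\downarrow0$.

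For (a), the elements of $\mathcal E$ are analytic on a dense open set. Use Taylor series in place of (5.1). The $\hat e_i$ are then polynomials, and the same argument gives $R=\hat e^\top G\hat e$. $\square$

We next select two forms. Let $\Pi_1,\Pi_2$ be planes in real projective 3-space that meet in a line $L$; we regard all three also as subspaces of $\mathbb R^4$. Call a quartic form $F$ *compatible* if there are representations $F|_{\Pi_1}=\sum f_i^2$ and $F|_{\Pi_2}=\sum g_j^2$ by quadratic forms whose restrictions to $L$ have the same Gram matrix.

**LEMMA 5.3.** *For $(m,e)=(2,3)$ and $(m,e)=(3,2)$, there is a nonnegative form $F$ of degree $2e$ on $\mathbb R^{m+1}$ such that:*

1. *its set $Z_F$ of real projective zeros is finite and nonempty;*
2. *every nonnegative form of degree $2e$ that vanishes on $Z_F$ is a multiple of $F$;*
3. *no nonzero form of degree at most $e$ vanishes on $Z_F$.*

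*For $(m,e)=(3,2)$ one may also require that, for suitable $\Pi_1,\Pi_2$, the form $F$ is not compatible and has no zero on $L$.*

PROOF. Consider the nonnegative form of Choi and Lam [5],
$$F_0=w^4+x^2y^2+y^2z^2+z^2x^2-4xyzw.$$
Let $\Pi_1=\{w=0\}$ and $\Pi_2=\{x+y+z+w=0\}$. On $\Pi_2$ use the coordinates $(a,b,c)=(y+z,z+x,x+y)$. Direct expansion gives
$$F_0|_{\Pi_1}=A^2+B^2+C^2,\qquad(A,B,C)=(yz,zx,xy),$$
$$F_0|_{\Pi_2}=A^2+B^2+C^2+AB+BC+CA,\qquad(A,B,C)=(bc,ca,ab).$$
On each plane, $F_0$ vanishes at the three coordinate points. So every quadratic form in a sum-of-squares representation lies in the span of $A,B,C$. The six products of $A,B,C$ are linearly independent on the plane, so the Gram matrix is unique. On $L$ we have $(a,b,c)=-(x,y,z)$. The two triples $(A,B,C)$ coincide there and remain linearly independent. Hence the two Gram matrices differ on $L$, and $F_0$ is not compatible.

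The compatible nonnegative quartics form a closed convex cone that contains all sums of squares, and we have shown that it is not the whole nonnegative cone. For $(m,e)=(2,3)$, the sums of squares themselves form a proper closed convex subcone [12]. By Straszewicz's theorem ([18], Theorem 18.6), in each case some exposed ray $\mathbb R_+F$ of the nonnegative cone lies outside this subcone. In particular, $F$ is not a sum of squares.

A functional exposing this ray is a nonzero finite sum of point evaluations, necessarily at zeros of $F$. This gives property 2 and $Z_F\ne\emptyset$. By Choi, Lam and Reznick [6], a nonnegative ternary sextic or quaternary quartic with infinitely many real projective zeros is a sum of squares. So $Z_F$ is finite. If $f$ contradicted property 3, then $(x_0^{e-\deg f}f)^2$ would be a nonzero multiple of $F$, which is impossible.

Finally, let $(m,e)=(3,2)$. Both $F|_{\Pi_i}$ are sums of squares [12]. A nonnegative binary quartic with a real zero has only one positive semidefinite Gram matrix. So a zero on $L$ would make $F$ compatible. $\square$

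The following lemma produces the errors of size one.

**LEMMA 5.4.** *Let $S$ be closed, and let $E\subset\mathbb R^n$ be an affine subspace. Let $\mathcal K$ be a closed cone of polynomials on $E$ of degree at most $2d$ that are nonnegative on $E\cap\Theta$. Let $\mathcal Q\subset\mathcal A$ be such that every $q\in\mathcal Q$ satisfies $q\ge\mathbb 1_S$ on $\Theta$ and $q|_E\in\mathcal K$.*

*Let $p\ge0$ be a polynomial on $E$ of degree at most $2d$, with zero set $Z$, and let $s\in Z\cap S\cap\Theta$. Assume that:*

(i) *there is a finitely supported probability measure $\nu$ on $Z\cap\Theta$ on whose support no nonzero element of $\mathcal K$ vanishes identically;*

(ii) *for some $\rho>0$, there are arbitrarily small vectors $h$ parallel to $E$ such that $(Z\cap\bar B(s,\rho))+h$ does not meet $S$.*

*Then for every $0<\eta<1$ there is $\gamma\in\mathcal D(\Theta)$ with $U_S(\gamma)<\eta$ and $\inf_{q\in\mathcal Q}\langle q,\gamma\rangle>1-\eta$.*

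Every set has a finite subset on which the same elements of $\mathcal A$ vanish. So (i) holds as soon as no nonzero element of $\mathcal K$ vanishes on $Z\cap\Theta$.

PROOF. By (i) and compactness, there is $c_1>0$ with $\int q\,d\nu\ge c_1\|q\|$ for all $q\in\mathcal K$. Put
$$\kappa:=\rho^{-2}\int|x-s|^2\,d\nu,\qquad\theta:=\frac{\eta}{4(1+\kappa)},\qquad\mu:=(1-\theta)\delta_s+\theta\nu.$$
Let $\mu_h$ be the translate of $\mu$ by a vector $h$ parallel to $E$, with $|h|\le1$. There is a constant $C_1$ such that, for all $q\in\mathcal Q$,
$$\int q\,d\mu_h\ge(1-\theta)q(s)+(\theta c_1-C_1|h|)\,\big\|q|_E\big\|.$$
Fix $h$ as in (ii), so small that $C_1|h|\le\theta c_1$ and $\mu_h$ is supported in $\Theta$. Then $\int q\,d\mu_h\ge1-\theta$ for all $q\in\mathcal Q$.

Extend $p$ by $\tilde p(x):=p(\operatorname{proj}_Ex)+\operatorname{dist}(x,E)^2$. This is a nonnegative element of $\mathcal A$ with zero set $Z$. By (ii), $\tilde p(x-h)$ is positive on the compact set $S\cap\bar B(s+h,\rho)$. So for large $M$,
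$$q_0(x):=\rho^{-2}|x-s-h|^2+M\tilde p(x-h)\ \ge\ \mathbb 1_S(x)\qquad\text{on }\mathbb R^n.$$
Moreover, $\int q_0\,d\mu_h=\theta\kappa<\eta/4$.

Let $\mu^\circ$ be a fixed finitely supported probability measure on $\Theta$ with moments in $\mathcal D(\Theta)$. Choose $0<\theta'\le\eta/4$ with $\theta'\int q_0\,d\mu^\circ<\eta/2$, and set
$$\gamma:=\gamma\big((1-\theta')\mu_h+\theta'\mu^\circ\big)\in\mathcal D(\Theta).\tag{5.2}$$
Then $U_S(\gamma)\le\langle q_0,\gamma\rangle<\eta$, while $\langle q,\gamma\rangle\ge(1-\theta)(1-\theta')\ge1-\eta/2$ for all $q\in\mathcal Q$. $\square$

We shall use the following fact several times. If a polynomial is nonnegative on an open set, and vanishes on a nonempty relatively open piece of a hyperplane in that set, then it is divisible by the square of the equation of the hyperplane.

PROOF OF THEOREM 3.1. Take $\mathcal Q$ and $\mathcal E$ from Lemma 5.1, with $q\in\Sigma\mathcal E^2$ on $\Theta$ for all $q\in\mathcal Q$.

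(a) Let $(m,e)=(3,2)$ if $n\ge3$, and $(m,e)=(2,3)$ if $n=2$. Then $e\le d$. The set $\Theta$ contains a segment joining a point of $S$ to a point of $S^c$. This segment contains a point $s\in S$ that is a limit of points of the segment outside $S$. Let $E\cong\mathbb R^m$ be an affine subspace containing the segment.

Let $\mathcal K$ be the closed cone of polynomials on $E$, of degree at most $2d$, that agree on $E\cap\Theta$ with an element of $\Sigma\mathcal E^2$. Choose $a\in E\cap\Theta$, $a\ne s$, at which Lemma 5.2(a) holds for the restriction of $\mathcal E$ to $E\cap\Theta$.

Take $F$ from Lemma 5.3. Choose linear coordinates on $\mathbb R^{m+1}$ so that its only projective zero with $x_0=0$ is $(0,s-a)$. Denote its other zeros by $(1,z_i)$. Let $\ell$ be a linear form with $\ell(s-a)=1$, and put
$$p_\sigma(x):=F\big(\sigma(1-\ell(x-a)),\,x-a\big).$$
For small $\sigma>0$, the zeros of $p_\sigma$ are $s$ and the points $a+\sigma z_i/(1+\sigma\ell(z_i))$. Let $\pi$ be the product of the equations of $d-e$ distinct hyperplanes of $E$ that meet $\Theta$ and avoid $a$ and $s$.

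We apply Lemma 5.4 to $p=\pi^2p_\sigma$. The point $s$ is an isolated zero of $p$, so (ii) holds. Suppose that (i) fails for a sequence $\sigma\downarrow0$. Then there are nonzero $q_\sigma\in\mathcal K$ that vanish at all zeros of $\pi^2p_\sigma$ in $\Theta$. We have $q_\sigma=\pi^2r_\sigma$ with $\deg r_\sigma\le2e$. For small $\sigma$, the polynomial $r_\sigma$ vanishes at all zeros of $p_\sigma$.

Scale $q_\sigma$ so that the polynomials $z\mapsto r_\sigma(a+\sigma z)$ have norm one, and pass to a subsequence along which they converge to $R\ne0$. Then $q_\sigma(a+\sigma z)\to\pi(a)^2R(z)$, so $R$ is a sum of squares by Lemma 5.2(a). The homogenization of $R$ to degree $2e$ vanishes at the projective limits of the rescaled zeros, which are the points $(1,z_i)$ and $(0,s-a)$. This contradicts property 3 of Lemma 5.3. Hence (i) holds for small $\sigma$, and Lemmas 5.4 and 5.1 give (3.1).

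(b) Now take $(m,e)=(3,2)$ if $n\ge4$, and $(m,e)=(2,3)$ if $n=3$. Then $m+1\le n$ and $e\le d$. Regard $F$ as a form on $\mathbb R^n$ that depends on the first $m+1$ variables. Its zero set $Z_1$ is a finite union of linear subspaces. No nonzero form on $\mathbb R^n$ of degree at most $e$ vanishes on $Z_1$: expand it in the remaining variables and apply property 3 to the coefficients.

Let $s_0\in\mathbb R^{m+1}\times\{0\}$ be a unit vector with $F(s_0)=0$. Put
$$\pi(x):=\prod_{j=1}^{d-e}(s_0\cdot x-c_j),\qquad p_0:=\pi^2F,$$
with distinct $c_j\in(0,1)$. In a ball $\bar B(s_0,\rho_0)$, the zeros of $p_0$ lie in one linear hyperplane $L_0$ through $s_0$.

Fix a compact convex neighborhood $C\subset\Theta$ of $\operatorname{conv}S$, and a closed ball $B_0\subset C$ disjoint from $\operatorname{conv}S$. The similarities $T$ with $T0\in B_0$ and $Ts_0\in S$ form a compact set of affine isomorphisms. They all map the segment $[0,s_0]$ into $C$, and so they map a fixed open neighborhood $N$ of it into $\Theta$.

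Let $\nu_0$ be a finitely supported probability measure on $N\cap\{p_0=0\}$ such that every element of $\mathcal A$ vanishing on its support vanishes on that whole set. Its moment matrix is positive definite. Indeed, a nonzero polynomial of degree at most $d$ vanishing on the support would equal $\pi f$ with $\deg f\le e$. The lowest homogeneous part of $f$ would then vanish on $Z_1$. None of these choices depends on $V$.

Choose $a\in B_0$ at which Lemma 5.2(a) holds for $\mathcal E$. Since $n\ge2$ and $a\notin\operatorname{conv}S$, there are $u\neq0$ and $s\in S$ with $u\cdot(x-a)\le0$ on $S$ and $u\cdot(s-a)=0$. Let $T$ be a similarity with
$$T0=a,\qquad Ts_0=s,\qquad TL_0=a+u^\perp.$$
We apply Lemma 5.4 with $E=\mathbb R^n$, with $\mathcal K$ defined as in (a), and with $p=p_0\circ T^{-1}$, $\nu=T_*\nu_0$ and $\rho=|s-a|\rho_0$.

Condition (ii) holds with $h$ a small positive multiple of $u$. For (i), suppose that $0\ne q\in\mathcal K$ vanishes on the support of $\nu$. Then $q\circ T=\pi^2r$, where $\deg r\le2e$ and $r$ vanishes on $Z_1$ near 0. The lowest homogeneous part of $r$ vanishes on $Z_1$, and it is a sum of squares by Lemma 5.2(a). This is impossible.

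The number $\kappa$ in the proof of Lemma 5.4 does not depend on $T$, so $\theta$ is a fixed multiple of $\eta$. The measure in (5.2) dominates $\theta/2$ times the image of $\nu_0$ under $x\mapsto Tx+h$. These maps lie in a fixed compact set of affine isomorphisms, and the support of the measure lies in a fixed bounded set. Both bounds on $M_d(\gamma)$ follow. $\square$

For $P\in\mathcal A$ and $\eta>0$, write $P^\eta(z):=P(z)+\eta(1+|z|^2)^d$.

**LEMMA 5.5.** *Let $z=(y,t)$, $P\in\Sigma^+$ and $\eta>0$. On $\{t\ge0\}$, the polynomial $P^\eta$ is a finite sum of squares of linear combinations of the functions $y^\alpha t^q$, with $q\ge0$ rational and $|\alpha|+q\le d$.*

PROOF. We need a density statement of Müntz type. For an integer $m\ge1$, the functions $t^q/(1+t)^m$ with $q\in\mathbb Q\cap[0,m]$ span a dense subspace of $C[0,\infty]$. Indeed, let a finite signed measure $\omega$ annihilate them. The function
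$$q\mapsto\int_{(0,\infty)}t^q(1+t)^{-m}\,d\omega$$
is holomorphic for $0<\operatorname{Re}q<m$ and vanishes at the rationals there, so it vanishes identically. Fourier uniqueness on the line $\operatorname{Re}q=m/2$ gives $\omega=0$ on $(0,\infty)$. The exponents $q=0$ and $q=m$ then exclude masses at the endpoints.

Put $R_t(y):=(1+t)^{-2d}P^\eta((1+t)y,t)$. This family of polynomials extends continuously to $t\in[0,\infty]$. The rescaling multiplies the $(\alpha,\beta)$ entry of a Gram matrix by $(1+t)^{|\alpha|+|\beta|-2d}$, so it preserves the leading block. The added term becomes $\eta(\beta_t+|y|^2)^d$, where $\beta_t=(1+t^2)/(1+t)^2\ge1/2$. Its diagonal Gram matrix is at least $\eta2^{-d}I$ and has a constant leading block. Taking a limit point at $t=\infty$, we see that all $R_t$, $t\in[0,\infty]$, have positive definite Gram matrices with a common leading block.

Let $\Lambda(R)$ be the matrix that distributes the coefficient of $y^\kappa$ in $R$ equally over the entries with $\alpha+\beta=\kappa$. The symmetric matrices representing the zero polynomial have a basis $N_1,\dots,N_J$ in which each $N_j$ is supported on a single set $\{\alpha+\beta=\kappa_j\}$. Put $m_j:=2d-|\kappa_j|$. Our Gram matrices have the form
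$$\Lambda(R_t)+\sum_jc_j(t)N_j\succ0,\tag{5.3}$$
where $c_j$ is constant whenever $m_j=0$.

A coefficient vector that satisfies (5.3) at one value of $t$ also satisfies it nearby. A partition of unity therefore makes the $c_j$ continuous on $[0,\infty]$, without changing the constant ones. By density and compactness, we can then arrange that each $(1+t)^{m_j}c_j(t)$ is a combination of rational powers $t^q$ with $0\le q\le m_j$, while (5.3) still holds.

Undo the rescaling. We obtain a Gram matrix $G(t)\succ0$ of $P^\eta(\cdot,t)$ that is a polynomial in $t^{1/k}$ for some $k$. Then $G(\tau^{2k})$ is a matrix polynomial that is positive semidefinite for all real $\tau$. Every such matrix polynomial in one variable factors as $B(\tau)^\top B(\tau)$ with $B$ a real rectangular matrix polynomial [6, 7]. The entries of $B(t^{1/(2k)})v_d(y)$ are the required functions. The bound on the exponents follows from $G_{\alpha\alpha}(t)=O(t^{2d-2|\alpha|})$ as $t\to\infty$. $\square$

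PROOF OF PROPOSITION 4.1. By affine invariance, we may take $(y,t)$ to be the standard coordinates. The spaces $\mathcal E_{r!}$ increase. Their generators of degree $d$ in $y$ contain no power of $|t|$, so $V_{\mathcal E_{r!}}\ge W_H$. If $P$ is feasible in (4.1), apply Lemma 5.5 to $P-1$ on $\{t\ge0\}$ and, after reflection, to $P$ on $\{t\le0\}$. It shows that $P^\eta$ is feasible in (2.3) for large $r$. Let $\eta\downarrow0$. $\square$

PROOF OF THEOREM 4.2. (a) Put $S_j:=(S-b_j)/\sigma_j$ and $H:=H(b)$. We must show that $U_{S_j}(\gamma_j)\to U_H(\gamma)$. The functions $g(b_j+\sigma_jz)/\sigma_j$ converge locally uniformly to $\nabla g(b)\cdot z$. So each interior point of $H$ eventually lies in $S_j$, and each compact set disjoint from $H$ is eventually disjoint from $S_j$.

By (2.2), the minimizers in (2.1) for $(S_j,\gamma_j)$ are bounded. Their limit points majorize $\mathbb 1_H$. Hence $\liminf U_{S_j}(\gamma_j)\ge U_H(\gamma)$. Conversely, if $P\ge\mathbb 1_H$, then $\{P^\eta\le1\}$ is compact and disjoint from $H$. So $P^\eta\ge\mathbb 1_{S_j}$ for large $j$, and $\limsup U_{S_j}(\gamma_j)\le\langle P^\eta,\gamma\rangle$. Let $\eta\downarrow0$ and minimize over $P$.

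(b) Take $\mathcal Q$ and $\mathcal E$ from Lemma 5.1, now with $q-\mathbb 1_S\in\Sigma\mathcal E^2$, and take $b$ as in Lemma 5.2(b). Let $\sigma_j\downarrow0$ realize the lower limit, which we may assume to be less than $+\infty$.

Let $Y$ be as in (2.2). For large $j$ we have $b+\sigma_jY\subset\Theta$, so $\gamma[b,\sigma_j]\in\mathcal D(\Theta)$. Choose $q_j\in\mathcal Q$ such that $P_j(z):=q_j(b+\sigma_jz)$ satisfies
$$\langle P_j,\gamma\rangle\le V(\gamma[b,\sigma_j])+1/j.$$
By (2.2), a subsequence of $P_j$ converges to some $P$. Along it, $(q_j-\mathbb 1_S)(b+\sigma_jz)$ tends to $P(z)-1$ in the interior of $H(b)$, and to $P(z)$ outside $H(b)$. Lemma 5.2(b) gives $P-1\in\Sigma^+$ and $P\in\Sigma^-$. So the lower limit is at least $\langle P,\gamma\rangle\ge W_{H(b)}(\gamma)$. $\square$

Call a family of functions on a semialgebraic set *tame* if it lies in $\Sigma\mathcal E^2$ for one finite-dimensional space $\mathcal E$ of semialgebraic functions. Tameness is preserved by finite unions, by sums, by multiplication with arbitrary positive constants or with one fixed nonnegative semialgebraic function, and by gluing over a finite semialgebraic partition.

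**LEMMA 5.6.** *Let $\mathcal C$ be a bounded subset of a finite-dimensional space of bounded semialgebraic symmetric matrix functions on a set $Y$. Suppose that for some $c>0$ we have $A(x)\succeq cI$ for all $A\in\mathcal C$ and $x\in Y$. Then the functions $f^\top Af$, where $A\in\mathcal C$ and $f$ is a vector of polynomials of degree at most $d$, form a tame family on $Y$.*

PROOF. The closure of $\mathcal C$ is a compact subset of the interior of the cone of positive semidefinite members of the space. So $\mathcal C$ lies in the convex hull of finitely many members $A_i$ of that cone. Let $\mathcal E$ be spanned by the products of the entries of the $A_i^{1/2}$ with monomials of degree at most $d$. $\square$

For regular $S$, define the polynomial map $h(x,b):=\int_0^1\nabla g(b+\tau(x-b))\,d\tau$. It satisfies
$$g(x)-g(b)=h(x,b)\cdot(x-b).\tag{5.4}$$

**LEMMA 5.7.** *Let $S$ be regular, let $b_0\in\partial S$, let $P$ be feasible in (4.1) for $H(b_0)$, and let $\eta>0$. There are $\rho,\sigma_0>0$ such that the functions*
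$$x\mapsto P^\eta\Big(\frac{x-b}{\sigma}\Big)-\mathbb 1_S(x),\qquad b\in\partial S,\quad|b-b_0|\le\rho,\quad0<\sigma\le\sigma_0,\tag{5.5}$$
*form a tame family on $\mathbb R^n$.*

PROOF. After rotating and scaling $g$, assume that $\nabla g(b_0)=e_n$. Put $z=(x-b)/\sigma$, $y=(z_1,\dots,z_{n-1})$ and $t=g(x)/\sigma$. By (5.4), $t=h(x,b)\cdot z$. The function (5.5) equals
$$\big[P^{\eta/2}(y,t)-\mathbb 1_{\{t\ge0\}}\big]+\big[P^\eta(z)-P^{\eta/2}(y,h(x,b)\cdot z)\big].$$

Apply Lemma 5.5 on both sides of $t=0$. It shows that the first bracket is a sum of squares from the span of finitely many functions $x^\alpha|g(x)|^q\mathbb 1_S$ and $x^\alpha|g(x)|^q\mathbb 1_{S^c}$. This span does not depend on $b$ or $\sigma$.

With $h$ regarded as a parameter, the second bracket is a polynomial in $z$ of degree at most $2d$. Its coefficients are polynomials in $h$, and at $h=e_n$ it equals $(\eta/2)(1+|z|^2)^d$. So it can be written as $v_d(z)^\top A(h)v_d(z)$, where $A$ is a symmetric matrix polynomial with $A(e_n)\succ0$. Choose $\rho$ so that $A(h(x,b))$ is uniformly positive definite for $|x-b_0|\le2\rho$ and $|b-b_0|\le\rho$. By Lemma 5.6, the family (5.5) is tame on $\bar B(b_0,2\rho)$.

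Outside this ball, multiply (5.5) by $\sigma^{2d}(1+|x|^2)^{-d}$. The resulting functions lie in a fixed finite-dimensional space of bounded semialgebraic functions. As $\sigma\downarrow0$, they converge uniformly in $x$ and $b$ to
$$\frac{P_{2d}(x-b)+\eta|x-b|^{2d}}{(1+|x|^2)^d},$$
where $P_{2d}\ge0$ is the part of $P$ of degree $2d$. These limits have a common positive lower bound, since $|x-b|\ge\rho$. Lemma 5.6, with $1\times1$ matrices, gives tameness there for small $\sigma_0$. $\square$

PROOF OF THEOREM 4.3. Denote the right-hand side of (4.2) by $\Delta$; it is nonnegative.

We first show that every valid $V$ has error at least $\Delta$. Fix $H$ and $\gamma\in K$. Minimizing over $S$ the linear form that defines $H$ gives $b\in\partial S$ and $z\in\mathbb R^n$ with $H+z=H(b)$. Put $\gamma':=\gamma[z,1]$, and let $b_j\to b$ within the dense set of Theorem 4.2(b). For small $\sigma$, we have $\gamma'[b_j,\sigma]=\gamma[b_j+\sigma z,\sigma]\in\mathcal F$. So Theorem 4.2 gives
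$$\sup_{\mathcal F}(V-U_S)\ge W_{H(b_j)}(\gamma')-U_{H(b_j)}(\gamma').$$
The half-spaces $H(b_j)$ are images of $H(b)$ under orthogonal maps that tend to the identity. By affine invariance and continuity in the data, the right-hand side tends to $W_H(\gamma)-U_H(\gamma)$.

For the reverse inequality, fix $\varepsilon>0$. We find finitely many tame families of functions $p-\mathbb 1_S$ such that every element of $\mathcal F$ has a polynomial $p$ among them with value at most $U_S+\Delta+2\varepsilon$. One space $\mathcal E$ then serves all the families, and $V_{\mathcal E}$ is the required bound.

Choose $L>\max_{B\times B}|h|$. Put $m_2:=\max_{\gamma\in K}\langle|z|^2,\gamma\rangle$, and choose $R>0$ with $L^2m_2/R^2\le\varepsilon$. We distinguish four cases for $\gamma[b,\sigma]\in\mathcal F$.

*Case 1: $g(b)\ge R\sigma$.* By (5.4), $\operatorname{dist}(b,\partial S)\ge R\sigma/L$. Markov's inequality gives $U_S\ge1-\varepsilon$. Take $p=1$.

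*Case 2: $g(b)\le-R\sigma$.* Take $p_b(x):=L^2|x-b|^2/g(b)^2$, whose value is at most $\varepsilon$. These polynomials form a tame family on $S^c$. On $S$, with $h=h(x,b)$, equation (5.4) gives
$$g(b)^2\,(p_b(x)-1)=(x-b)^\top(L^2I-hh^\top)(x-b)+g(x)^2+2|g(b)|\,g(x).$$
This is tame on $S$, by Lemma 5.6 and because $\sqrt g$ is semialgebraic there.

*Case 3: $|g(b)|\le R\sigma$ and $\sigma$ is small.* By regularity, $\operatorname{dist}(b,\partial S)\le C|g(b)|$ on $B$ for some constant $C$. So the data can be written as $\gamma'[b',\sigma]$, where $b'\in\partial S$ and $\gamma'$ lies in the compact set
$$K':=\{\gamma[z,1]\mid\gamma\in K,\ |z|\le CR\}\subset\mathcal D.$$
By translation invariance, $W_H-U_H\le\Delta$ on $K'$ for every $H$. For each $(b_0,\bar\gamma)\in\partial S\times K'$, we can therefore choose $P$, feasible in (4.1) for $H(b_0)$, and $\eta>0$ such that
$$\langle P^\eta,\bar\gamma\rangle<U_{H(b_0)}(\bar\gamma)+\Delta+\varepsilon.$$
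By Theorem 4.2(a), for $(b',\gamma')$ near $(b_0,\bar\gamma)$ and all small $\sigma$,
$$\langle P^\eta,\gamma'\rangle\le U_S(\gamma'[b',\sigma])+\Delta+2\varepsilon.$$
The left-hand side is the value of $p(x)=P^\eta((x-b')/\sigma)$ on the data. After shrinking the neighborhood, Lemma 5.7 shows that the functions $p-\mathbb 1_S$ form a tame family. Finitely many such neighborhoods cover $\partial S\times K'$. This settles all $\sigma\le\sigma_1$, for some $\sigma_1>0$.

*Case 4: $\sigma\ge\sigma_1$.* These data form a compact subset of $\mathcal D$. By (2.1) and the continuity of $U_S$, finitely many polynomials $p\ge\mathbb 1_S$ give $U_S$ within $\varepsilon$ there. Each $p-\mathbb 1_S$ is the square of a semialgebraic function. $\square$

PROOF OF THEOREM 4.4. By affine invariance, let $H=\{t\ge0\}$.

(a) Let $P\ge\mathbb 1_H$. For each $t$, the restriction of $P-\mathbb 1_H$ is a nonnegative polynomial in $y$ that has at most one variable or degree at most two. So it is a sum of squares. In both cases, the leading block of a Gram matrix is determined by the part of $P$ of degree $2d$ in $y$, which does not depend on $t$. The same holds for $P(\cdot,0)$. Thus $P$ is feasible in (4.1), and $W_H=U_H$ by (2.1).

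(b) Take $F,\Pi_1,\Pi_2,L$ from Lemma 5.3 with $(m,e)=(3,2)$. The planes through $L$ form a circle. Let $\Pi_0$ be one of them that contains a zero $s$ of $F$. Since $F$ has finitely many zeros and none on $L$, we can choose a plane $\Pi_\infty$ through $L$ that contains no zero. We choose it so close to $\Pi_0$ that the short arc $(\Pi_0,\Pi_\infty]$ contains neither $\Pi_1$ nor $\Pi_2$.

Send $\Pi_\infty$ to infinity. We get affine coordinates $(y_1,y_2,t)$ in which the other planes through $L$ are the level sets of $t$, with
$$\Pi_0=\{t=0\},\qquad\Pi_i=\{t=t_i\},\qquad t_1,t_2\ge0.$$
Let $f$ be $F$ in these coordinates. All zeros of $F$ are affine points. The leading block of a Gram matrix of $f(\cdot,t_i)$ is the Gram matrix of the restriction of that representation to $L$.

Let $\pi(y_1)$ be monic of degree $d-2$, with distinct real roots, none of which is the first coordinate of a zero of $f$. Put $p:=\pi^2f$. In any representation of $p(\cdot,t_i)$ as a sum of squares, each of the polynomials being squared is divisible by $\pi$. Equal leading blocks at $t_1$ and $t_2$ would therefore, after division, make $F$ compatible. So $p\notin\Sigma^+$.

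Apply Lemma 5.4 with $S=H$ and $\Theta=\mathbb R^n$. Let $E$ be the coordinate subspace of $(y_1,y_2,t)$, and let $\mathcal Q$ be the feasible set of (4.1). Let $\mathcal K$ be the closed cone of nonnegative polynomials on $E$ that lie in the cone $\Sigma^+$ of $H\cap E$. Passing to principal submatrices of Gram matrices shows that $q|_E\in\mathcal K$ for all $q\in\mathcal Q$.

A nonnegative polynomial on $E$ of degree at most $2d$ that vanishes at all zeros of $p$ is divisible by $\pi^2$. By property 2 of Lemma 5.3, it is then a multiple of $p$. As $p\notin\mathcal K$, condition (i) holds. Condition (ii) holds because $s$ is an isolated zero of $p$ on $\partial H$. Lemma 5.4 now gives $\gamma\in\mathcal D$ with $U_H(\gamma)<\eta$ and $W_H(\gamma)>1-\eta$. $\square$
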